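# Lower deviations for the exponential weighting method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector observed in white Gaussian noise of known level $\sigma$ is estimated by exponential weighting of finitely many ordered smoothers. The loss is known to exceed the oracle risk $r$ by an amount of order at most $\sigma\sqrt r$. We ask how far *below* $r$ it can fall. We use the prior weights and the regularity condition of Golubev and Ostrovski, fix the temperature $\beta$, and take $r/\sigma^2$ large. For $t\le(1/2-\varepsilon)r$, the worst-case probability of a loss below $r-t$ is shown to be of exact order $\min\{1,\beta\sigma r^{3/2}t^{-2}\log(r/t)\}$. The largest improvement on the oracle risk is of order $(\beta\sigma)^{1/2}r^{3/4}\log^{1/2}(r/\sigma^2)$. For projection estimates we prove in addition that the losses of exponential weighting and of Mallows' $C_p$ differ by $O_P(\sigma^2)$, uniformly in the signal and the dimension, although their risks may differ by a multiple of $\sigma\sqrt r$.

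## 1 Introduction and main results

We observe
$$Y_i=\mu_i+\sigma\xi_i,\qquad i=1,\dots,n,$$
where the $\xi_i$ are independent $\mathcal N(0,1)$ variables and $\sigma>0$ is known. The vector $\mu\in\mathbb R^n$ is estimated with the help of linear estimates $h\cdot Y$, $h\in\mathcal H$. Here $\mathcal H$ is finite and the dot denotes the coordinatewise product. The risks of these estimates and the oracle risk are
$$R(h)=\|(1-h)\cdot\mu\|^2+\sigma^2\|h\|^2,\qquad r=r(\mu,\mathcal H)=\min_{h\in\mathcal H}R(h).$$

Up to a term not depending on $h$, an unbiased estimate of $R(h)$ is
$$\bar R(h)=\|(1-h)\cdot Y\|^2+2\sigma^2\|h\|_1 .$$
Given a temperature $\beta>0$ and prior weights $\pi_h>0$, the exponential weighting method returns
$$\hat\mu^\beta=\sum_{h}w_h\,h\cdot Y,\qquad w_h=\frac{\pi_h\exp[-\bar R(h)/(2\beta\sigma^2)]}{\sum_g\pi_g\exp[-\bar R(g)/(2\beta\sigma^2)]}.$$
Its limit as $\beta\to0$ is Mallows' $C_p$ estimate $\hat\mu^0=h^\circ\cdot Y$, where $h^\circ$ minimizes $\bar R$. We write $L_\beta=\|\hat\mu^\beta-\mu\|^2$ for the loss.

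**Definition 1.1.** $\mathcal H$ is a set of *ordered multipliers* if $1\ge h_1\ge\dots\ge h_n\ge0$ for every $h\in\mathcal H$, and any two elements of $\mathcal H$ are comparable coordinatewise. If also all $h_i\in\{0,1\}$, we call it a set of *projections*.

We work under the two conditions used in [9].

**Condition 1.1.** The largest multiplier has prior weight 1. Every other $h$, with successor $h^+$ in $\mathcal H$, has
$$\pi_h=1-\exp\big[-(\|h^+\|_1-\|h\|_1)/\beta\big].$$

**Condition 1.2.** For some $K_\circ>0$ and all $h\ge g$ in $\mathcal H$,
$$\|h\|^2-\|g\|^2\ge K_\circ(\|h\|_1-\|g\|_1).$$

Projections satisfy Condition 1.2 with $K_\circ=1$. Throughout, $K$ denotes positive absolute constants that may change from line to line. The known upper bounds are as follows, with $r_\beta=r+2\beta\sigma^2\log(2+r/\sigma^2)$.

**Theorem 1.1** (known results). *Let $\mathcal H$ be a set of ordered multipliers and let $m\ge1$.*

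1. *(Kneip [10]; see [9, (1.21)].)* $\mathbf E^{1/m}[L_0-r]_+^m\le K\sigma\sqrt{mr}+K\sigma^2m$.
2. *(Chernousova, Golubev and Krymova [4].) Under Conditions 1.1 and 1.2, for $\beta\ge4$,* $\mathbf EL_\beta\le r_\beta+C(K_\circ,\beta)\sigma^2$.
3. *(Golubev and Ostrovski [9].) Under Conditions 1.1 and 1.2, for $\beta>0$,*
$$\mathbf E^{1/m}[L_\beta-r_\beta]_+^m\le K\sigma\sqrt{mr_\beta}+K\sigma^2m+C(K_\circ,\beta)\sigma^2 .$$

The last inequality is one-sided. For a selection rule the other side is easy, since the losses of all the estimates $h\cdot Y$ are simultaneously at least $r-O_P(\sigma\sqrt r)$ (Lemma 3.2). A convex combination, however, can be much better than each of its components. So does the loss of exponential weighting concentrate around the oracle risk at the scale $\sigma\sqrt r$? If not, how far below $r$ can it fall, and how often?

The answer is given by the function
$$\Psi_\beta(r,t)=\min\Big\{1,\ \frac{\beta\sigma r^{3/2}}{t^2}\log\frac rt\Big\}.$$

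**Theorem 1.2.** *Let $\mathcal H$ be a set of ordered multipliers, let $\beta>0$, and let Conditions 1.1 and 1.2 hold. There is $r_0=r_0(K_\circ,\beta)$ such that, whenever $r\ge r_0\sigma^2$,*
$$\mathbf P\{L_\beta\le r-t\}\le K\Psi_\beta(r,t),\qquad 0<t\le r/2, \tag{1.1}$$
$$\mathbf P\{L_\beta< r/2-K\sigma^{3/4}r^{5/8}\}\le K\exp\big[-(r/\sigma^2)^{1/8}/K\big]. \tag{1.2}$$

The powers and the logarithm in (1.1), and the fraction $1/2$ in (1.2), cannot be improved.

**Theorem 1.3.** *Let $\beta>0$ and $0<\varepsilon\le1/4$, and use the prior of Condition 1.1. There is $r_1=r_1(\beta,\varepsilon)$ such that the following holds for all $r\ge r_1\sigma^2$ and $0<t\le(1/2-\varepsilon)r$.*

1. *There are $n$, a set of ordered multipliers satisfying Condition 1.2 with $K_\circ=1$, and $\mu$ with oracle risk $r$, such that*
$$\mathbf P\{L_\beta\le r-t\}\ge\varepsilon\,\Psi_\beta(r,t)/K .$$
2. *If $t\ge r_1\sigma^2$, there are $n$, a set of two projections, and $\mu$ with oracle risk $r$, such that*
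$$\mathbf P\{L_\beta\le r-t\}\ge\varepsilon\beta\sigma/(K\sqrt t).$$

**Corollary 1.1.** *Fix $\beta>0$ and use the prior of Condition 1.1. Take suprema over all $n$, all sets of ordered multipliers with $K_\circ=1$, and all $\mu$ with oracle risk $r$. For sufficiently large $r/\sigma^2$,*
$$\sup\mathbf E^{1/m}[r-L_\beta]_+^m\asymp\begin{cases}(\beta\sigma)^{1/2}\,r^{3/4}\log^{1/2}(r/\sigma^2),&1\le m\le2,\\[2pt] (\beta\sigma)^{1/m}\,r^{1-1/(2m)},&m>2,\end{cases}$$
*with constants depending only on $m$. Moreover,*
$$\sup\,(r-\mathbf EL_\beta)\asymp(\beta\sigma)^{1/2}\,r^{3/4}\log^{1/2}(r/\sigma^2).$$

Thus the two-sided version of Theorem 1.1(3) is false for every $\beta$ and $m$. The corollary also gives a sharp reverse oracle inequality. At a fixed temperature, exponential weighting can beat the oracle by much more than $\sigma\sqrt r$, but its risk cannot beat $r$ by a fixed fraction as $r/\sigma^2\to\infty$.

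The best deterministic average of nested projections can gain such a fraction [13]. It gains at most one half [6, Proposition 2], and (1.2) is a counterpart of that bound for the realized loss.

Golubev and Ostrovski caution that the small remainder in Theorem 1.1(2) need not make exponential weighting much better than $C_p$. For projections this can be made precise.

**Theorem 1.4.** *Let $\mathcal H$ be a set of projections, $\beta>0$ and $\mu\in\mathbb R^n$.*

1. *For arbitrary prior weights, if $r>0$, then for all $t>0$*
$$\mathbf P\{L_\beta\le r-t\}\le\frac{K(1+\beta)\sigma}{\sqrt t}+K\exp\Big(-\frac{t}{K\sigma\sqrt r}\Big).$$
2. *Under Condition 1.1, for all $x\ge2$,*
$$\mathbf P\big\{\|\hat\mu^\beta-\hat\mu^0\|^2+|L_\beta-L_0|\ge\sigma^2x\big\}\le\frac{K(1+\beta)\log x}{\sqrt x}.$$

The second bound does not depend on $n$, $\mathcal H$ or $\mu$. Hence, for fixed $\beta$, the quantiles of the two losses are within $O(\sigma^2)$ of each other after an arbitrarily small fixed change of level. Combined with the second-moment bounds of Theorem 1.1, it gives
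$$\mathbf E[L_\beta-r]_+-\mathbf E[L_0-r]_+=o(\sigma\sqrt r),\qquad r/\sigma^2\to\infty .$$
So for projections the temperature has no effect, at the scale $\sigma\sqrt r$, on the excess risk studied in [9]. Example 2.1 shows that the power $x^{-1/2}$ is exact. We do not know whether the factor $\log x$ is needed.

That exponential weights can be good in expectation and poor in upper deviations is known from [1, 7]; see also [11] for low temperatures. For ordered smoothers, Bellec and Yang [2] obtain the remainder $K\sigma^2$ by $Q$-aggregation. These results concern the excess over the oracle, and we know of no earlier bounds on the lower tail of $L_\beta$.

Our proofs use the variance decomposition and Stein's formula, as do Leung and Barron [12] and [4]. We apply the formula to the logarithms of $1-h_i$ rather than to the estimate itself. Theorem 1.4 rests on a localization bound for two independent draws from the weights (Lemma 3.4). It resembles Golosov's localization [8], but holds for every deterministic drift. Studying two draws by integration by parts is a standard device for directed polymers [5]. Lemma 3.5 is related to the anti-concentration bounds for differences of Gaussian maxima in [3].

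## 2 Two examples

From now on $\sigma=1$; the general case follows by scaling. Put $L(h)=\|h\cdot Y-\mu\|^2$. The variance decomposition reads
$$L_\beta=\sum_hw_hL(h)-V,\qquad V=\sum_hw_h\|h\cdot Y-\hat\mu^\beta\|^2=\frac12\sum_{h,g}w_hw_g\|(g-h)\cdot Y\|^2. \tag{2.1}$$

**Example 2.1 (two projections).** Take an integer $d\le r$ and $n=d+1$. Let $\mathcal H=\{0,(1,\dots,1,0)\}$, $\mu_1=\dots=\mu_d=1$ and $\mu_{d+1}^2=r-d$. Both risks equal $r$. Set
$$\Delta=\sum_{i\le d}(Y_i^2-2),\qquad Z=\sum_{i\le d}(\xi_i^2-1).$$
Under Condition 1.1, the larger projection has weight $w=[1+(1-e^{-d/\beta})e^{-\Delta/(2\beta)}]^{-1}$, and
$$L_\beta=r+wZ-w(1-w)(2d+\Delta),\qquad L_0=r+Z\,\mathbf 1\{\Delta>0\}. \tag{2.2}$$

Here $\mathbf E\Delta=0$, $\operatorname{Var}\Delta=6d$ and $\operatorname{Cov}(Z,\Delta)=2d$. By the local limit theorem, as $d\to\infty$ the density of $\Delta$ is at most $K/\sqrt d$, and it is equivalent to $(12\pi d)^{-1/2}$ uniformly on bounded sets. Also $\int w(1-w)\,d\Delta=2\beta$. For $d=r\to\infty$, these facts and the central limit theorem give
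$$\mathbf EL_0-r=(1+o(1))\sqrt{r/(3\pi)},\qquad \mathbf EL_\beta-r=(1-2\beta+o(1))\sqrt{r/(3\pi)} .$$

The risks differ by a multiple of $\sqrt r$, and the difference comes from near ties. The event $|\Delta|\le\beta$ has probability of order $\beta/\sqrt d$, and on it both $V$ and $\|\hat\mu^\beta-\hat\mu^0\|^2$ are of order $d$.

**Example 2.2 (cubic spline multipliers).** Let $h^\alpha_k=[1+\alpha(k-1)^4]^{-1}$ and $\mathcal H=\{h^0,h^\alpha\}$ with $\alpha=n^{-17/4}$, and use the prior of Condition 1.1. Put $u=1-h^\alpha$. Let $\mu_2$ be the only nonzero coordinate of $\mu$, chosen so that
$$u_2^2\mu_2^2=\sum_k(2u_k-u_k^2)\sim\tfrac25n^{3/4}.$$
Both risks equal $n$. Since $u_2^2\mu_2\to0$, $\max_ku_k\to0$ and $\sum_ku_k^4\to1/17$, we have, in distribution,
$$\bar R(h^\alpha)-\bar R(h^0)=2u_2^2\mu_2\xi_2+\sum_ku_k^2(\xi_k^2-1)\ \longrightarrow\ G\sim\mathcal N(0,2/17).$$
Both losses are $n+O_P(\sqrt n)$, while $\|u\cdot Y\|^2=(\frac25+o_P(1))n^{3/4}$. By (2.1),
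$$\frac{r-L_\beta}{r^{3/4}}\ \longrightarrow\ \frac1{10\cosh^2(G/(4\beta))}$$
in distribution. The limit is nondegenerate, so the loss does not concentrate at the scale $\sqrt r$ around any centering.

## 3 Proofs

### 3.1 Auxiliary facts

Let $\|\zeta\|_\psi=\inf\{c>0:\mathbf Ee^{|\zeta|/c}\le2\}$. The first lemma is a standard property of ordered families; compare [2, 10].

**Lemma 3.1.** *Let $\eta_i$ be independent and centered, with $\|\eta_i\|_\psi\le Ks_i$. Let $a$ range over a finite subset of $[0,\infty)^n$ that is totally ordered coordinatewise, and put $\tau(a)=\sum_is_i^2a_i^2$. Then for all $T,\gamma,r>0$,*
$$\Big\|\max_{\tau(a)\le T}|\langle a,\eta\rangle|\Big\|_\psi\le K\sqrt T,\qquad \mathbf P\big\{\exists a:\ |\langle a,\eta\rangle|>\gamma(r+\tau(a))\big\}\le Ke^{-\gamma\sqrt r/K}.$$

*Proof.* By Bernstein's inequality, $\|\langle a-a',\eta\rangle\|_\psi\le K\tau(a-a')^{1/2}$. For $a\ge a'\ge0$ we have $\tau(a-a')\le\tau(a)-\tau(a')$. Hence $\{\tau\le T\}$ is covered by $1+T/\epsilon^2$ balls of radius $\epsilon$ in the semimetric $\tau(a-a')^{1/2}$. The chaining bound [14, Corollary 2.2.5] gives the first claim, because $\int_0^{\sqrt T}\log(2+T/\epsilon^2)\,d\epsilon\le K\sqrt T$. For the second, apply the first with $T=2^kr$ and threshold $\gamma2^{k-1}r$, and sum over $k\ge0$. ∎

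Put $X_i=Y_i^2/(1+\mu_i^2)$ and
$$\hat B(h)=\sum_i(1-h_i)^2\mu_i^2X_i,\qquad \hat N(h)=\sum_ih_i^2X_i .$$
Then $\mathbf E[\hat B(h)+\hat N(h)]=R(h)$. Let $\Omega_\gamma$ be the event that, for every $h\in\mathcal H$, each of the four variables
$$L(h),\qquad \bar R(h)-\|\xi\|^2,\qquad \hat B(h),\qquad \hat N(h)$$
is within $\gamma R(h)$ of its mean. The first two means equal $R(h)$.

**Lemma 3.2.** *For ordered multipliers, $\mathbf P(\Omega_\gamma^c)\le Ke^{-\gamma\sqrt r/K}$.*

*Proof.* Each centered variable is a fixed linear combination of sums $\langle a,\eta\rangle$ of two kinds:

- $a_i=h_i$ or $h_i^2$, with $\eta_i=\xi_i^2-1$ or $X_i-1$, and $s_i=1$;
- $a_i=1-h_i$ or $(1-h_i)^2$, with $\eta_i=\mu_i\xi_i$ or $\mu_i^2(X_i-1)$, and $s_i=|\mu_i|$.

In both cases $r+\tau(a)\le2R(h)$, so Lemma 3.1 applies. ∎

The next properties of the prior come from [4].

**Lemma 3.3.** *Under Conditions 1.1 and 1.2, for $h,g\in\mathcal H$ and $x>0$,*
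$$w_h\le\pi_h\exp\Big[-\frac{\bar R(h)-\bar R(g)}{2\beta}\Big],\qquad\sum_{h:\,R(h)\le x}\pi_h\le1+\frac x{K_\circ\beta}.$$

*Proof.* For $g'\ge g$ we have $\bar R(g')\le\bar R(g)+2(\|g'\|_1-\|g\|_1)$. The sum $\sum_{g'\ge g}\pi_{g'}e^{-(\|g'\|_1-\|g\|_1)/\beta}$ telescopes to 1. So the denominator of $w_h$ is at least $e^{-\bar R(g)/(2\beta)}$.

For the second claim, sum the bound $\pi_h\le(\|h^+\|^2-\|h\|^2)/(K_\circ\beta)$ over all $h$ with $\|h\|^2\le x$ except the largest, whose weight is at most 1. ∎

We use Stein's formula in the form
$$\mathbf E\big[(Y_i\xi_i-1)F(Y)\big]=\mathbf E\big[Y_i\,\partial_iF(Y)\big], \tag{3.1}$$
valid for bounded smooth $F$ whose derivatives grow polynomially.

The remaining two lemmas concern projections. Index a projection by its dimension $k\in\{0,\dots,n\}$ and put
$$S(k)=\sum_{i\le k}Y_i^2,\qquad v(k)=\mathbf ES(k)=\sum_{i\le k}(1+\mu_i^2).$$
For any set of projections and any prior, the weights have the form
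$$w_k\propto p_k\exp[S(k)/(2\beta)], \tag{3.2}$$
with deterministic $p_k\ge0$, not all zero. Given $Y$, let $\nu,\nu'$ be independent draws from $w$.

For a scale $T>0$, let $j(k)=\lfloor v(k)/T\rfloor$. Define the blocks $I_j=\{k:j(k)=j\}$ and their masses $W_j=w(I_j)$. For nonempty $I_j$, write the set $\{k:|j(k)-j|\le2\}$ as an integer interval $[k_j^-,k_j^+]$, and put
$$\zeta_j=\frac1{\sqrt T}\max_{k_j^-\le k\le k'\le k_j^+}\Big\{\Big|\sum_{k<i\le k'}(Y_i^2-1-\mu_i^2)\Big|+\Big|\sum_{k<i\le k'}(Y_i\xi_i-1)\Big|\Big\}.$$
Since $v(k_j^+)-v(k_j^-)<5T$, Lemma 3.1 with $s_i^2=1+\mu_i^2$ gives an absolute constant $\lambda\in(0,1/2]$ such that
$$\mathbf Ee^{3\lambda\zeta_j}\le2. \tag{3.3}$$

**Lemma 3.4.** *For all weights of the form (3.2) and all $T>0$,*
$$\mathbf P\{|v(\nu)-v(\nu')|\ge T\}\le K(1+\beta)/\sqrt T .$$
*If $T\ge(1+\beta)^2$, then also $\mathbf E\zeta_{j(\nu)}\le K$.*

*Proof.* Fix $n$ and $\mu$, and let
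$$A=\sup_{p,\beta,T}\frac{\sqrt T}{1+\beta}\,\mathbf P\{|v(\nu)-v(\nu')|\ge T\}\le\sqrt{v(n)} .$$
We show that $A\le K[1+\log(1+A)]$, which forces $A\le K$.

*Step 1: reduction to $\zeta_{j(\nu)}$.* For $i>k$ we have $Y_i\partial_iw_k=-\beta^{-1}Y_i^2w_k\sum_{k'\ge i}w_{k'}$. Apply (3.1) with $F=w_k$, sum over $k<i\le k^+_{j(k)}$, and then sum over $k$. Dropping nonnegative terms, we get
$$\mathbf E\big[(S(\nu')-S(\nu))\mathbf 1\{\nu<\nu'\le k^+_{j(\nu)}\}\big]\le\beta\sqrt T\,\mathbf E\zeta_{j(\nu)} .$$
If $T\le v(\nu')-v(\nu)<2T$, the indicator equals 1 and $T\le S(\nu')-S(\nu)+\sqrt T\zeta_{j(\nu)}$. By symmetry,
$$\mathbf P\{T\le|v(\nu)-v(\nu')|<2T\}\le2(1+\beta)T^{-1/2}\,\mathbf E\zeta_{j(\nu)}. \tag{3.4}$$

*Step 2: comparison with a higher temperature.* Let $T\ge(1+\beta)^2$, and consider only blocks on which $p$ does not vanish identically. Choose $k_j\in I_j$ and put
$$F_j=2\beta\log\sum_{k\in I_j}p_ke^{S(k)/(2\beta)},\qquad F_j'=S(k_j)-v(k_j)+2\beta\log\sum_{k\in I_j}p_ke^{v(k)/(2\beta)} .$$
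Then $|F_j-F_j'|\le\sqrt T\zeta_j$. Define probabilities $W_j'\propto\exp(\lambda F'_j/\sqrt T)$. They are again of the form (3.2), supported on the points $k_j$, with temperature $\sqrt T/(2\lambda)$.

Let $\theta=2\beta\lambda/\sqrt T\le1$. For any $j,l$,
$$W'_j/W'_l\ge(W_j/W_l)^\theta e^{-\lambda(\zeta_j+\zeta_l)}\ge W_je^{-\lambda(\zeta_j+\zeta_l)} .$$
Hence $\sum_jW_je^{\lambda\zeta_j}\le\Xi\,e^{\lambda\zeta_l}/W'_l$, where $\Xi=\sum_jW'_je^{2\lambda\zeta_j}$. Take logarithms, average over $l$ with weights $W'_l$, and use Jensen's inequality twice:
$$\lambda\sum_jW_j\zeta_j\le\tfrac32\log\Xi+\sum_lW'_l\log(1/W'_l). \tag{3.5}$$

To bound $\Xi$, let $W''_j$ be $W'_j$ recomputed with $Y_i^2$ replaced by $1+\mu_i^2$ for $k_j^-<i\le k_j^+$. It is independent of $\zeta_j$. The replacement changes each difference $F'_l-F'_j$ by at most $\sqrt T\zeta_j$, so $e^{-\lambda\zeta_j}\le W'_j/W''_j\le e^{\lambda\zeta_j}$. By (3.3) and Jensen's inequality,
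$$\mathbf EW'_je^{2\lambda\zeta_j}\le2\mathbf EW''_j,\qquad \mathbf EW'_j\ge\tfrac12\mathbf EW''_j .$$
Summing over $j$ gives $\mathbf E\Xi\le4$.

To bound the entropy in (3.5), let $J,J'$ be independent draws from $W'$ given $Y$. Since $\sum_{j\in\mathbb Z}(1+|j-l|)^{-2}\le3$ for every $l$, Gibbs' inequality bounds the expected entropy by
$$\log3+2\mathbf E\log(1+|J-J'|).$$
The definition of $A$, applied to $W'$, gives for integers $s\ge1$
$$\mathbf P\{|J-J'|>s\}\le\frac{A[1+\sqrt T/(2\lambda)]}{\sqrt{sT}}\le\frac{KA}{\sqrt s}.$$
Thus $\mathbf E\log(1+|J-J'|)\le K[1+\log(1+A)]$, and (3.5) yields
$$\mathbf E\zeta_{j(\nu)}\le K[1+\log(1+A)]. \tag{3.6}$$

*Step 3: conclusion.* For $T\ge(1+\beta)^2$, insert (3.6) into (3.4) and sum over the scales $T,2T,4T,\dots$. For smaller $T$, the expression defining $A$ is at most 1. Therefore $A\le K[1+\log(1+A)]$. So $A\le K$, and the second claim follows from (3.6). ∎

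**Lemma 3.5.** *For all weights of the form (3.2), $T>0$ and $q\in(0,1]$,*
$$\mathbf P\{\exists j,l:\ 2\le|j-l|\le7,\ \min(W_j,W_l)\ge q\}\le K(1+\beta)\log(e/q)/\sqrt T .$$

*Proof.* Group the blocks by their index modulo 9. It suffices to bound $\mathbf P\{w(\mathcal A)\ge q,\ w(\mathcal B)\ge q\}$ for two fixed groups $\mathcal A,\mathcal B$ whose residues are distinct and not cyclically adjacent. Then $|v(k)-v(k')|\ge T$ for all $k\in\mathcal A$, $k'\in\mathcal B$.

On this event, $|\log[w(\mathcal A)/w(\mathcal B)]-s|\le1$ for some integer $s$ with $|s|\le\log(1/q)$. Fix $s$ and replace $p$ by $p\mathbf 1_{\mathcal A}+e^sp\mathbf 1_{\mathcal B}$. Whenever the last inequality holds, two draws from the new weights fall in different groups with conditional probability at least $2e/(1+e)^2>1/3$. Apply Lemma 3.4 to the new weights and sum over $s$. ∎

### 3.2 Proof of Theorem 1.2

Let $\gamma=r^{-3/8}\le1/8$ and $\mathcal G=\{h\in\mathcal H:R(h)\le(1+4\gamma)r\}$. Let $\tilde w$ be the weights $w$ restricted to $\mathcal G$ and renormalized. Note that $\mathcal G$ is deterministic.

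*Step 1: reduction to the spread of $\hat N$.* We work on $\Omega_\gamma$. If $h^*$ minimizes $R$ and $h\notin\mathcal G$, then
$$\bar R(h)-\bar R(h^*)\ge(1-\gamma)R(h)-(1+\gamma)r\ge\gamma R(h).$$
By Lemma 3.3, for $r\ge r_0$,
$$\sum_{h\notin\mathcal G}w_hR(h)\le\sum_{k\ge0}2^{k+1}r\Big(1+\frac{2^{k+1}r}{K_\circ\beta}\Big)\exp\Big(-\frac{2^kr^{5/8}}{2\beta}\Big)\le1. \tag{3.7}$$

For $h\le g$, the number $(g_i-h_i)^2$ is at most $g_i^2-h_i^2$, and also at most $(1-h_i)^2-(1-g_i)^2$. Since $Y_i^2=\mu_i^2X_i+X_i$, it follows that
$$\|(g-h)\cdot Y\|^2\le\hat B(h)-\hat B(g)+\hat N(g)-\hat N(h). \tag{3.8}$$
The right side is at most $2R(h)+2R(g)$. By (3.7), pairs with a member outside $\mathcal G$ therefore contribute at most $K$ to $V$.

On $\mathcal G$ we have $|\hat B+\hat N-r|\le K\gamma r$. So for $h,g\in\mathcal G$ the right side of (3.8) is at most $2[\hat N(g)-\hat N(h)]+K\gamma r$. Also $L(h)\ge(1-\gamma)r$ for all $h$. Thus (2.1) gives
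$$r-L_\beta\le U+Kr^{5/8},\qquad U=\sum_{h,g\in\mathcal G}\tilde w_h\tilde w_g|\hat N(g)-\hat N(h)|. \tag{3.9}$$

For a distribution function $F$ on $[0,a]$, the mean absolute difference of two independent draws is $2\int F(1-F)\le a/2$. Since $0\le\hat N\le(1+K\gamma)r$ on $\mathcal G$, we get $U\le r/2+Kr^{5/8}$. With Lemma 3.2, this proves (1.2).

*Step 2: truncation near 1.* For $\delta\in(0,1/2]$ put $u_i(h)=\max(1-h_i,\delta)$ and
$$Q=\sum_{h,g\in\mathcal G}\tilde w_h\tilde w_g\sum_iX_i[u_i(h)-u_i(g)]^2 .$$
For $h\le g$ we have $g_i-h_i\le u_i(h)-u_i(g)+\delta\mathbf 1\{g_i>1/2\}$, and so
$$g_i^2-h_i^2\le2g_i[u_i(h)-u_i(g)]+4\delta g_i^2 .$$
Multiply by $X_i$ and sum over $i$. On $\Omega_\gamma$ we have $\hat N(g)\le2r$ for $g\in\mathcal G$. The Cauchy–Schwarz inequality and (3.9) now give
$$r-L_\beta\le\sqrt{8rQ}+8\delta r+Kr^{5/8}\qquad\text{on }\Omega_\gamma. \tag{3.10}$$

*Step 3: Stein's formula.* Put $f_i(h)=\log[1/u_i(h)]$ and $\bar f_i=\sum_{h\in\mathcal G}\tilde w_hf_i(h)$. Differentiating the weights, we find
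$$Y_i\partial_i\bar f_i=\frac{Y_i^2}{2\beta}\sum_{h,g\in\mathcal G}\tilde w_h\tilde w_g\,\big|(1-h_i)^2-(1-g_i)^2\big|\,\big|f_i(h)-f_i(g)\big| .$$
The first absolute value is at least $|u_i(h)^2-u_i(g)^2|$. The logarithmic mean does not exceed the arithmetic mean, so $(a^2-b^2)\log(a/b)\ge2(a-b)^2$ for $a,b>0$. Hence
$$Q\le\beta\sum_i\frac{Y_i\partial_i\bar f_i}{1+\mu_i^2}.$$

The variables $\eta_i=(Y_i\xi_i-1)/(1+\mu_i^2)$ are independent and centered, with $\|\eta_i\|_\psi\le K$. The vectors $f(h)$ are totally ordered. Moreover $0\le f_i(h)\le2h_i\log(1/\delta)$. This is clear for $h_i\ge1/2$, and for $h_i\le1/2$ it follows from $-\log(1-h_i)\le2h_i\log2$. Since $\|h\|^2\le2r$ on $\mathcal G$, (3.1) and Lemma 3.1 give
$$\mathbf EQ\le\beta\,\mathbf E\langle\bar f,\eta\rangle\le\beta\,\mathbf E\max_{h\in\mathcal G}\langle f(h),\eta\rangle\le K\beta\sqrt r\,\log(1/\delta). \tag{3.11}$$

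*Step 4: choice of $\delta$.* If $t\le r^{2/3}$, then $\Psi_\beta(r,t)=1$ for large $r$, and there is nothing to prove. Otherwise take $\delta=t/(32r)$. For large $r$, the last two terms of (3.10) add up to at most $t/2$. By Markov's inequality,
$$\mathbf P\{L_\beta\le r-t\}\le\frac{K\beta r^{3/2}}{t^2}\log\frac{32r}t+\mathbf P(\Omega_\gamma^c).$$
For $r\ge r_0$ the last term is at most $\beta/\sqrt r$, by Lemma 3.2. Since $t\le r/2$, (1.1) follows. ∎

### 3.3 Proof of Theorem 1.3

*Part 2.* Use Example 2.1 with $d=\lceil2(1+\varepsilon)t\rceil$, which is at most $r$ when $r\ge1/\varepsilon$. Consider the event $\{|\Delta|\le\varepsilon\beta,\ Z\le d^{3/4}\}$. For large $t$ its probability is at least $\varepsilon\beta/(K\sqrt t)$, by the local limit theorem and the bound $\mathbf P\{Z>d^{3/4}\}\le e^{-\sqrt d/K}$.

On this event $|\log[w/(1-w)]|\le\varepsilon$, so $4w(1-w)\ge1-\varepsilon^2/4$. By (2.2), for large $t$,
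$$r-L_\beta\ge(1-\varepsilon^2/4)(2d-\varepsilon\beta)/4-d^{3/4}\ge t .$$

*Part 1.* For $t>r/80$ we have $\Psi_\beta(r,t)\le K\beta/\sqrt t$, so the example just given suffices when $r$ is large. For $t<r^{5/8}$ we may use the example for $t=r^{5/8}$, since $\Psi_\beta(r,r^{5/8})=1$. It remains to treat $r^{5/8}\le t\le r/80$. We construct a chain in which different pairs of neighbours are nearly tied on disjoint events.

Put
$$J=\Big\lfloor\frac r{80t}\Big\rfloor,\qquad\delta=\frac1{2J},\qquad d=\lfloor r\rfloor-J,\qquad a_j=(2j-1)\delta^2\quad(1\le j\le J).$$
Then $d\delta\ge20t$, $\delta\le80t/r$, $a_j\le\delta$ and $\sum_ja_j=1/4$. Choose $\kappa\in(0,1]$ so that
$$\ell:=\sum_j\frac{2\kappa\beta}{a_j}=\min\Big\{\sqrt d,\ \sum_j\frac{2\beta}{a_j}\Big\}.$$
Since $\sum_j2/a_j\ge\delta^{-2}\log(2J+1)$, we have
$$\ell/\sqrt d\ge\Psi_\beta(r,t)/K. \tag{3.12}$$
Cut $[d-\ell,d]$, from right to left, into intervals of lengths $2\kappa\beta/a_j$, with midpoints $z_1>\dots>z_J$. Set
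$$b_j=2d\delta-a_jz_j\in[d\delta,2d\delta].$$

Let $0<\omega\le\delta$ and $n=J+d+1$. The signal and the multipliers $h^0\ge\dots\ge h^J$ are defined as follows.

| Coordinates | Signal | Value of $h^j$ |
|---|---|---|
| first $J$, labelled $k=J,\dots,1$ | $\sqrt{b_k}/\omega$ | $1$ if $k>j$, and $1-\omega$ if $k\le j$ |
| next $d$ | $0$ | $1-j\delta$ |
| last one | $\sqrt{r-\lfloor r\rfloor}$ | $0$ |

These are ordered multipliers. All entries that vary with $j$ are at least $1/2$, so Condition 1.2 holds with $K_\circ=1$. For large $r$, all prior weights lie in $[1/2,1]$. Furthermore $R(h^0)=r$ and
$$R(h^j)-R(h^{j-1})=a_j(d-z_j)-(2\omega-\omega^2).$$
For small $\omega$, the oracle risk is therefore exactly $r$, and all risks are at most $r+\sqrt d$.

Let $\chi$ be the sum of the $\xi_i^2$ over the middle $d$ coordinates. We let $\omega\to0$ with $\xi$ fixed and work with the limiting quantities. In the limit,
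$$\bar R(h^j)-\bar R(h^{j-1})=b_j+a_j\chi-2d\delta=a_j(\chi-z_j).$$

Suppose $\chi$ lies in the $j$th interval. Then $\bar R$ is minimal at $h^{j-1}$ or $h^j$, and these two values differ by at most $\beta$. So for every multiplier there is another one whose weight is at least $e^{-1/2}/2$ times as large. Hence no weight exceeds $0.77$. In the limit, any two of the estimates are at squared distance at least $\min_kb_k\ge d\delta$. By (2.1),
$$V\ge\tfrac12(1-0.77)\,d\delta\ge2t\qquad\text{whenever }\chi\in[d-\ell,d].$$

Next, writing $\xi_k$ for the noise in the coordinate labelled $k$, in the limit
$$L(h^j)-R(h^j)=\sum_{k\le J}(\xi_k^2-1)-2\sum_{k\le j}\sqrt{b_k}\,\xi_k+(1-j\delta)^2(\chi-d).$$
The last term is nonpositive when $\chi\le d$. We have $J\le r$ and $\sum_kb_k\le d$. By the Chebyshev and Kolmogorov inequalities, the other two terms total at most $K\sqrt r$ for all $j$, on an event of probability at least $1/2$ that is independent of $\chi$.

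On the intersection of this event with $\{\chi\in[d-\ell,d]\}$, the limiting loss is at most $r+K\sqrt r-2t<r-t$. The $\chi^2_d$ density is at least $1/(K\sqrt d)$ on $[d-\sqrt d,d]$. By (3.12), the intersection has probability at least $\Psi_\beta(r,t)/K$. By Fatou's lemma, $\mathbf P\{L_\beta\le r-t\}$ is at least half of this for all sufficiently small $\omega>0$. ∎

### 3.4 Proof of Corollary 1.1

Take $\delta=r^{-1/2}$ in (3.10) and (3.11), and use $[r-L_\beta]_+\le r$ outside $\Omega_\gamma$. For large $r$ this gives
$$\mathbf E[r-L_\beta]_+^2\le K\beta r^{3/2}\log r ,$$
which proves the upper bound for $m\le2$. For $m>2$, integrate (1.1) against $mt^{m-1}dt$, using the bound at $t=r/2$ for $r/2<t\le r$.

For the lower bounds apply Theorem 1.3(1) with $\varepsilon=1/4$. When $m\le2$, take $t=(\beta r^{3/2}\log r)^{1/2}$, for which $\Psi_\beta(r,t)\ge1/5$ if $r$ is large. When $m>2$, take $t=r/4$.

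Finally, $r-\mathbf EL_\beta=\mathbf E[r-L_\beta]_+-\mathbf E[L_\beta-r]_+$, and the last term is $O(\sqrt r)$ by Theorem 1.1(3). ∎

### 3.5 Proof of Theorem 1.4

Let $t\ge(1+\beta)^2$. Let the index $c$ be either the draw $\nu$, or the dimension $k^\circ$ chosen by $C_p$. In the second case assume Condition 1.1. Put $q=1/2$ in the first case and $q=1/[6t(1+\beta)]$ in the second. Define
$$D(c)=\sum_kw_k\big(|S(k)-S(c)|+|v(k)-v(c)|\big).$$
We claim that
$$\mathbf P\{D(c)>45t\}\le K(1+\beta)\log(e/q)/\sqrt t. \tag{3.13}$$

*Step 1: noise near $c$.* At every scale $T\ge t$ we have $\mathbf E\zeta_{j(c)}\le K$. For $c=\nu$ this is Lemma 3.4. For $c=k^\circ$, apply that lemma with equal prior weights and let the temperature tend to zero. The minimizer is almost surely unique, so Fatou's lemma gives the bound.

*Step 2: mass near $c$.* Let $\mathcal E$ be the event that $w\{k:|v(k)-v(c)|<t\}\ge q$. Then
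$$\mathbf P(\mathcal E^c)\le2\mathbf P\{|v(\nu)-v(\nu')|\ge t\}\le K(1+\beta)/\sqrt t .$$
For $c=\nu$ the first inequality is immediate.

For $c=k^\circ$, the prior weights lie between $1-e^{-1/\beta}\ge1/(1+\beta)$ and 1. Hence $w_{k^\circ}\ge\max_kw_k/(1+\beta)$, and on $\mathcal E^c$ all weights are below $1/(6t)$. The increments of $v$ are at least 1, so at most $3t$ indices lie within $v$-distance $t$ of a given index. Thus on $\mathcal E^c$ two draws are at distance at least $t$ with conditional probability at least $1/2$.

*Step 3: mass far from $c$.* For $s\ge0$ put $T_s=2^st$ and
$$\mathcal R_s=\{k:\ 3T_s\le|v(k)-v(c)|<6T_s\}.$$
Suppose $\mathcal E$ holds and $w(\mathcal R_s)>4^{-s}$. At scale $T_s$, some block with $|j-j(c)|\le1$ has mass at least $q/3$. Some block with $3\le|l-j(c)|\le6$ has mass at least $4^{-s}/8$. By Lemma 3.5, this has probability at most
$$K(1+\beta)[s+\log(e/q)]/\sqrt{T_s}.$$

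Next use Step 1 at scale $T=3T_s$. Except on an event of probability at most $K/\sqrt{T_s}$, we have $\zeta_{j(c)}\le\sqrt T$. In that case $|S(k)-S(c)|\le9T_s$ whenever $|v(k)-v(c)|<6T_s$.

The probabilities of $\mathcal E^c$ and of all these exceptional events sum to at most the right side of (3.13). Outside them,
$$D(c)\le15t+\sum_{s\ge0}4^{-s}\cdot15T_s=45t .$$
This proves (3.13).

*Step 4: conclusion.* The projection estimates of dimensions $k$ and $c$ are at squared distance $|S(k)-S(c)|$. A weighted mean minimizes the weighted sum of squared distances, so $V\le D(c)$.

With $c=\nu$, (3.13) gives $\mathbf P\{V\ge t/2\}\le K(1+\beta)/\sqrt t$ for all $t>0$, the bound being trivial for $t\le K(1+\beta)^2$. For part 1 we may assume $t\le r$. On $\Omega_\gamma$ with $\gamma=t/(2r)$, all the losses $L(h)$ are at least $r-t/2$. Part 1 now follows from (2.1) and Lemma 3.2.

For part 2 take $c=k^\circ$. Jensen's inequality gives $\|\hat\mu^\beta-\hat\mu^0\|^2\le D(k^\circ)$. Since $|\xi_i^2-\mu_i^2|\le2Y_i^2+3\mu_i^2$, the loss of the projection of dimension $k$ differs from $L_0$ by at most
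$$2|S(k)-S(k^\circ)|+3|v(k)-v(k^\circ)|.$$
By (2.1), $|L_\beta-L_0|\le4D(k^\circ)$. If $x\ge226(1+\beta)^2$, apply (3.13) with $t=x/226$, noting that $\log(e/q)\le K\log x$. For smaller $x\ge2$ the assertion is trivial. ∎
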